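# Average Linkage by Averaging: A Simpler Proof of the 1/3 Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Moseley and Wang proved that average linkage earns at least one third of the optimal reward in hierarchical clustering. This paper gives a simpler proof. Replace each similarity by the average similarity of the merge that joins its endpoints. The total weight and the algorithm's reward stay the same, but the algorithm's tree now collects the heaviest edge of every triangle, and hence a third of its weight. No cost function, potential function or induction is needed. The same argument proves Jowhari's extension to locally optimal trees, and a refinement gives the ratio $\frac13+\frac1{3(n-1)}$ for average linkage on $n$ points.

## 1. Introduction

A hierarchical clustering arranges $n$ data points as the leaves of a rooted tree, with the aim that similar points meet far from the root. **Average linkage** builds such a tree from the bottom up, always joining the two clusters whose points are most similar on average.

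**Motivation:** The main theorem of Moseley and Wang (2023) is a worst-case guarantee for this algorithm. Existing proofs weigh what the tree gains against what it gives up, one merge at a time. We look for a proof that needs no such accounting.

**Problem Formulation:** Each pair $ij$ has a similarity $w_{ij}\ge 0$. The cost of Dasgupta (2016) charges $w_{ij}$ for each point inside the smallest cluster containing $i$ and $j$. The reward of Moseley and Wang pays $w_{ij}$ for each point outside that cluster, and is to be maximized.

**Results:** Theorem 1 is the Moseley–Wang theorem for all nonnegative weights and all ways of breaking ties. It includes their bound of $(n-2)/3$ times the total weight. The proof rests on one observation: averaging the weights within each merge of a tree does not change that tree's reward. This reduces the theorem to the fact that the largest of three numbers is at least their mean. To our knowledge, this reduction has not been used to prove the theorem before.

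Two further results show what else the method gives. Neither is needed for Theorem 1. Proposition 2 improves the lower-order term of Moseley and Wang from order $1/n^2$ to order $1/n$. Theorem 3 recovers the main result of Jowhari (2024) in a few lines.

**Related Work (This Objective):** Three earlier arguments are closest to ours.

- Moseley and Wang (2023, Sections 2.1 and 3) assign each merge a reward and a cost. They prove that the merge costs add up to Dasgupta's cost minus twice the total weight, and bound each merge cost by twice the merge reward. They then solve for the reward using its duality with Dasgupta's cost.
- Charikar et al. (2019b, Theorem 3.2) analyze points on a line with a potential summed over the triples that are still separated. Adapted to general weights, this argument leads to the same inequality for each merge as that of Moseley and Wang.
- Jowhari (2024) shows that average linkage trees are locally optimal, and bounds the reward of every locally optimal tree by one induction nested in another.

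Our proof has one auxiliary object, the averaged weights, and one line of calculation. It does not use the inequality between merge cost and merge reward. Indeed, it applies to trees for which that inequality is false (Section 4).

We borrow the expression of the reward as a sum over triangles from Charikar et al. (2019a,b). The first of these papers also shows that the constant $\frac13$ is best possible for average linkage.

**Related Work (Other Objectives):** Our other ingredients are also known individually. The averaged weights are the *cophenetic values* of the dendrogram (Sokal and Rohlf, 1962). They arise as the least-squares fit to a fixed tree (see Moulton et al., 2017; Chierchia and Perret, 2019). The monotonicity of the merge values of average linkage is classical (see Milligan, 1979). Cohen-Addad et al. (2019) show that a tree is optimal for Dasgupta's cost when it generates the weights, as our tree does after averaging. Wang and Wang (2018) explain this triangle by triangle. Everything we use is proved below.

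## 2. Preliminaries

The input is a complete graph on a set $V$ of $n\ge2$ points, with weights $w_{ij}\ge0$. Missing edges have weight zero. Edges and triangles are unordered, and $W=\sum_{ij}w_{ij}$ is the total weight. For disjoint nonempty $A,B\subseteq V$, let
$$\bar w(A,B)=\frac1{|A||B|}\sum_{a\in A,\,b\in B}w_{ab}.$$

A hierarchical clustering is a rooted tree $T$ with leaf set $V$. We identify each node with its *cluster*, the set of leaves below it. Write $i\vee j$ for the smallest cluster containing $i$ and $j$. The objective is
$$\operatorname{reward}_w(T)=\sum_{ij}w_{ij}\,\bigl(n-|i\vee j|\bigr).$$
We call $n-|i\vee j|$ the *multiplier* of the edge $ij$.

## 3. The Guarantee for Average Linkage

This section states the algorithm and proves the main theorem.

> **Algorithm 1: Average Linkage**
>
> Start with one cluster for each point of $V$.
>
> While more than one cluster remains, choose two clusters $A,B$ with $\bar w(A,B)$ largest, breaking ties arbitrarily, and replace them by their parent $A\cup B$.

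**Theorem 1 (Moseley and Wang)** *Let $T$ be a tree produced by Algorithm 1, and let $T^*$ be any hierarchical clustering of $V$. Then*
$$\operatorname{reward}_w(T)\ \ge\ \frac{n-2}{3}\,W\ \ge\ \frac13\operatorname{reward}_w(T^*).$$

**Proof** The second inequality holds because no multiplier exceeds $n-2$. For the first, say that the merge of $A$ and $B$ *absorbs* the edges between $A$ and $B$, and give each of these edges the new weight $u_{ij}=\bar w(A,B)$.

(i) *Passing from $w$ to $u$ changes neither the total weight nor the reward of $T$.* The edges absorbed by one merge keep their sum, and they all have the same multiplier.

(ii) *Under $u$, earlier edges are at least as heavy as later ones.* When $A$ and $B$ are merged, $\bar w(A,B)$ is the largest average between two current clusters. Any later merge joins two unions of current clusters, so its average is a weighted mean of those averages.

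(iii) *The reward of $T$ counts the first absorbed edge of each triangle.* This edge is unique, because a merge joins only two clusters. The multiplier of $ij$ counts the points $k$ outside $i\vee j$, and these are exactly the $k$ for which $ij$ is absorbed before $ik$ and $jk$.

Each edge lies in $n-2$ triangles, so
$$\operatorname{reward}_w(T)=\operatorname{reward}_u(T)=\sum_{ijk}\max\{u_{ij},u_{ik},u_{jk}\}\ \ge\ \sum_{ijk}\frac{u_{ij}+u_{ik}+u_{jk}}3=\frac{n-2}3\,W. \tag{1}$$
■

Moseley and Wang follow their theorem with a remark that raises the ratio to $\frac13+\frac2{n(n-1)}$. Keeping some of the slack in (1) gives a bound that is stronger for every $n>6$.

**Proposition 2** *With $T$ and $T^*$ as in Theorem 1,*
$$\operatorname{reward}_w(T)\ \ge\ \Bigl(\frac13+\frac1{3(n-1)}\Bigr)\operatorname{reward}_w(T^*).$$

**Proof** Write $R$ and $R^*$ for the rewards of $T$ and $T^*$. Let $\mu\ge0$ be the average of the last merge, and set
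$$D=\sum_{ij}(u_{ij}-\mu)=W-\binom n2\mu .$$
By (ii), every term of $D$ is nonnegative. In particular, $n\mu/2\le W/(n-1)$.

We first bound $R$ from below. For each edge $ij$ absorbed before the last merge, choose a point $k$ on the other side of the last merge. The triangle $ijk$ has $u$-weights $u_{ij},\mu,\mu$, so its maximum exceeds its mean by $\frac23(u_{ij}-\mu)$. These triangles are distinct, because their first edges are distinct. The edges of the last merge contribute nothing to $D$. Hence (1) improves to
$$3R\ \ge\ (n-2)W+2D. \tag{2}$$

Next we bound $R^*$ from above. The edges with multiplier $n-2$ in $T^*$ are its two-point clusters, so they form a matching $M$. Assign each $ij\in M$ to the first merge of Algorithm 1 that has $\{i\}$ or $\{j\}$ as a side. Both points are singletons just before that merge, so its average is at least $w_{ij}$. Each merge receives at most two edges of $M$ and absorbs at least one edge. Therefore $\sum_{ij\in M}(w_{ij}-\mu)\le 2D$. Since $|M|\le n/2$,
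$$R^*\ \le\ (n-3)W+\sum_{ij\in M}w_{ij}\ \le\ (n-3)W+2D+\frac W{n-1}. \tag{3}$$

Together, (2) and (3) give $3R-R^*\ge\frac{(n-2)W}{n-1}\ge\frac{R^*}{n-1}$. ■

## 4. Local Search

This section applies the same proof to a larger class of trees. Suppose that $A$ and $B$ are siblings in a binary tree and that $C$ is the sibling of their parent. An *interchange* swaps the subtree on $C$ with the subtree on $A$ or on $B$. The tree is *locally optimal* if no interchange increases its reward.

**Theorem 3 (Jowhari)** *Every locally optimal binary tree $T$ satisfies $\operatorname{reward}_w(T)\ge\frac{n-2}3W$.*

**Proof** Swapping $C$ with $B$ raises the multipliers between $A$ and $C$ by $|B|$, lowers those between $A$ and $B$ by $|C|$, and leaves the rest alone. The reward changes by
$$|A||B||C|\,\bigl(\bar w(A,C)-\bar w(A,B)\bigr).$$
Thus $\bar w(A,C)\le\bar w(A,B)$, and likewise $\bar w(B,C)\le \bar w(A,B)$. Taking a weighted mean gives $\bar w(A\cup B,C)\le\bar w(A,B)$.

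We can therefore build $T$ by performing its merges in order of nonincreasing average, with smaller clusters first in a tie. For this order, (ii) holds by construction. Statements (i) and (iii) hold for every sequence of merges, so (1) follows. ■

The charging inequality of Moseley and Wang does not hold in this generality. For a merge of two singletons $a,b$, it reads
$$\sum_{z\ne a,b}(w_{az}+w_{bz})\le2(n-2)w_{ab}.$$
Take the tree $((((a,b),c),d),e)$ with $w_{ae}=2$, $w_{ce}=0$ and all other weights $1$. Every interchange leaves the reward unchanged, so the tree is locally optimal. The left side above is $7$ and the right side is $6$. Averaging removes the obstacle, since it turns every weight into $1$.

## 5. Conclusion

The first two equalities in (1) say what average linkage optimizes. No tree collects more than one edge from a triangle, so the algorithm's tree is exactly optimal for the averaged weights, and it earns the same reward on the original ones. The factor $\frac13$ enters only when a maximum is compared with a mean.

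We leave open how fast the worst-case ratio tends to $\frac13$. Proposition 2 shows that the excess is $\Omega(1/n)$, while the instances of Charikar et al. (2019a, Lemmas 3.1 and 3.2) have excess $O(n^{-1/3})$.

## References

Moses Charikar, Vaggos Chatziafratis, and Rad Niazadeh. Hierarchical clustering better than average-linkage. In *SODA*, pages 2291–2304, 2019a. arXiv:1808.02227.

Moses Charikar, Vaggos Chatziafratis, Rad Niazadeh, and Grigory Yaroslavtsev. Hierarchical clustering for Euclidean data. In *AISTATS*, pages 2721–2730, 2019b. arXiv:1812.10582.

Giovanni Chierchia and Benjamin Perret. Ultrametric fitting by gradient descent. In *NeurIPS*, 2019. arXiv:1905.10566.

Vincent Cohen-Addad, Varun Kanade, Frederik Mallmann-Trenn, and Claire Mathieu. Hierarchical clustering: Objective functions and algorithms. *Journal of the ACM*, 66(4):26, 2019.

Sanjoy Dasgupta. A cost function for similarity-based hierarchical clustering. In *STOC*, pages 118–127, 2016.

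Hossein Jowhari. Hierarchical clustering via local search. arXiv:2405.15983, 2024.

Glenn W. Milligan. Ultrametric hierarchical clustering algorithms. *Psychometrika*, 44:343–346, 1979.

Benjamin Moseley and Joshua R. Wang. Approximation bounds for hierarchical clustering: Average linkage, bisecting k-means, and local search. *Journal of Machine Learning Research*, 24(1):1–36, 2023. Preliminary version in *NIPS*, 2017.

Vincent Moulton, Andreas Spillner, and Taoyang Wu. UPGMA and the normalized equidistant minimum evolution problem. arXiv:1704.00497, 2017.

Robert R. Sokal and F. James Rohlf. The comparison of dendrograms by objective methods. *Taxon*, 11(2):33–40, 1962.

Dingkang Wang and Yusu Wang. An improved cost function for hierarchical cluster trees. arXiv:1812.02715, 2018.
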